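**Note**

Claude

*Autonomous unpublished manuscript*

# A short proof of the O(n²/ε) FPTAS for half-products minimization

**Abstract**

Erel and Ghosh showed that a half-products (HP) function of $n$ binary variables can be minimized to relative error $\varepsilon$ in $O(n^2/\varepsilon)$ time. We prove this by one induction on a sorted list, with no auxiliary lemma. The same induction proves their theorem on an HP function plus a constant, under their assumption that partial costs never decrease, and it needs no search for bounds. Under that assumption, a classical vertex cover argument then removes the logarithmic factor from their running time.

*Keywords:* Half-products; Approximation scheme; List trimming; Local ratio

## 1. Introduction

Let $p_i,q_i,r_i$, $1\le i\le n$, be nonnegative integers. The half-products (HP) function with these parameters is

$$f(\mathbf x)=-\sum_{i}p_ix_i+\sum_{i<j}q_ir_jx_ix_j,\qquad \mathbf x\in\{0,1\}^n .$$

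We also consider $h(\mathbf x)=K+f(\mathbf x)$ for a constant $K$. Write $f^*$ and $h^*$ for the two minima, and put $P=\sum_i p_i$. For $0<\varepsilon\le1$, a solution is *$\varepsilon$-approximate* for $f$ if its value is at most $f^*+\varepsilon|f^*|$, and likewise for $h$. The two functions have the same minimizers, but the constant changes the error allowed. As in [6], running times count arithmetic operations and comparisons.

Badics and Boros [1] proved that $f$-minimization is NP-hard. They also gave a fully polynomial time approximation scheme (FPTAS) with running time $O(n^2\log(\sum_i q_i)/\varepsilon)$. The main theorem of Erel and Ghosh [6, Theorem 2] lowers this to $O(n^2/\varepsilon)$. Their proof, the simplest we know of, splits $f$ into assigned, unassigned and mixed parts. It then compares optimal completions of partial assignments, and sums the losses along a chain of critical stages.

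For $h$-minimization, Janiak et al. [9] gave an FPTAS for *positive* HP, the case $K\ge P$. Erel and Ghosh [6, Theorem 6] obtained time $O(n^2\log\beta/\varepsilon)$ when partial costs never decrease, where $\beta$ bounds the ratio of known upper and lower bounds on $h^*$. They use a second dynamic program, an approximation scheme built on it, and a search that calls this scheme repeatedly. Kellerer and Strusevich [10] reached $O(n^2/\varepsilon)$ for positive HP functions that are also convex, by way of a continuous relaxation.

Section 2 proves the main theorem of [6] in full, directly from the one-step recurrence for $f$. Section 3 obtains their second theorem by changing one step of the procedure. It also improves the time to $O(n^2/\varepsilon)$ whenever $K\ge P$, a condition that their assumption implies. We have not seen this bound stated without convexity.

The tools are known. The state variables are those of [1,6], and taking the tolerance from the best current value is an idea of [6]. Merging and trimming sorted lists is the classical method for knapsack and subset sum [8,11], [5, Section 35.5]. Stage-by-stage error invariants are standard in that setting; see also [12]. Lemma 1 is the local-ratio argument for vertex cover with edge penalties [2,3,4]. Our contribution is to combine these tools so that the intermediate results of [6] are no longer needed.

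## 2. f-minimization

### 2.1. The recurrence

Identify $\mathbf x$ with the set $S=\{i:x_i=1\}$, and write $[k]=\{1,\dots,k\}$. Call $f(S)$ the *value* of $S$ and $q(S)=\sum_{i\in S}q_i$ its *load*. For $S\subseteq[k-1]$, the definitions give

$$q(S\cup\{k\})=q(S)+q_k,\qquad f(S\cup\{k\})=f(S)-p_k+r_k\,q(S).\tag{1}$$

We store $S\cup\{k\}$ as its load, its value, the index $k$ and a pointer to $S$. It can thus be formed in constant time.

### 2.2. FPTAS

**Procedure SCAN_F:**

Step 0: Let the list $\Omega$ consist of the empty set.

Step 1: For $k=1,\dots,n$:

- (a) Merge the sets $S\cup\{k\}$, $S\in\Omega$, into $\Omega$ in order of nondecreasing load, with old sets first in a tie.
- (b) Let $M=\max_{S\in\Omega}(-f(S))$. Keep the first set and scan the others in order. Keep $S$ exactly when $f(S)<f(T)-\varepsilon M/n$, where $T$ is the set kept most recently.

Step 2: Return a set of least value in $\Omega$.

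**Theorem 1.** *For every HP function and every $0<\varepsilon\le1$, SCAN_F finds an $\varepsilon$-approximate solution for $f$ in $O(n^2/\varepsilon)$ time.*

**Proof.** The empty set always heads the list, so $0\le M\le|f^*|$. The values kept in Step 1(b) start at $0$, fall by more than $\varepsilon M/n$ each time, and never go below $-M$. Hence at most $1+n/\varepsilon$ sets are kept. By (1), the two lists merged in Step 1(a) are already sorted. Each of the $n$ stages therefore takes $O(n/\varepsilon)$ time.

Fix an optimal set $X$, and put $X_k=X\cap[k]$ and $\delta=\varepsilon|f^*|/n$. We claim that after stage $k$ the list contains a set $T_k$ with

$$q(T_k)\le q(X_k),\qquad f(T_k)\le f(X_k)+k\delta.\tag{2}$$

Take $T_0=\emptyset$. Given $T_{k-1}$, the set $S=T_{k-1}\cup(X\cap\{k\})$ is in the merged list at stage $k$. By (1) and $r_k\ge0$,

$$q(S)\le q(X_k),\qquad f(S)\le f(X_k)+(k-1)\delta.\tag{3}$$

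Let $T_k$ be the last kept set at or before $S$ in that list. The ordering gives $q(T_k)\le q(S)$, and the scan gives $f(T_k)\le f(S)+\varepsilon M/n\le f(S)+\delta$. This proves (2). At $k=n$ it yields $f(T_n)\le f^*+\varepsilon|f^*|$. □

### 2.3. Remarks

1. The proof follows the prefixes of one fixed optimal set and never evaluates a completion of a stored set. This is why it needs no decomposition of $f$, no dominance lemma for optimal completions and no chain of critical stages. It also uses neither integrality nor the sign of $p_i$.

2. The induction needs only that every candidate have a surviving set with no larger load and with value at most $\delta$ larger. The procedure of [6] has this property too. It omits $S\cup\{k\}$ when $S$ is at least as good in both respects, and then keeps a set of least load in each of $O(n/\varepsilon)$ value intervals of width at most $\delta$. So the same argument proves [6, Theorem 2] for the procedure stated there.

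## 3. h-minimization

### 3.1. The assumption

The setting of [6, Sections 3.2 and 3.3] is as follows. Constants $K_0=0,K_1,\dots,K_n=K$ are given, and the *partial cost* of $S\subseteq[k]$ is $h_k(S)=K_k+f(S)$. Partial costs are assumed never to decrease:

$$h_{k-1}(Y\cap[k-1])\le h_k(Y\cap[k])\qquad\text{for all }Y\subseteq[n],\ 1\le k\le n.\tag{A}$$

It follows that

$$0\le h_k(Y\cap[k])\le h(Y).\tag{4}$$

### 3.2. FPTAS

Suppose that bounds $0<L\le h^*\le U$ are given, and put $\eta=\varepsilon/(3n)$. We let the tolerance grow with the partial cost, so that one pass serves every possible value of $h^*$.

**Procedure SCAN_H:** Run SCAN_F with the following in place of Step 1(b).

Step 1′(b):

- (i) Put $w(S)=L+h_k(S)$, and remove every set with $w(S)>3U$.
- (ii) Keep the first remaining set and scan the others in order. Keep $S$ exactly when $(1+\eta)w(S)<w(T)$, where $T$ is the set kept most recently.

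**Theorem 2.** *Assume* (A), $0<L\le h^*\le U$ *and* $\beta\ge\max\{2,U/L\}$. *Then SCAN_H finds an $\varepsilon$-approximate solution for $h$ in $O(n^2\log\beta/\varepsilon)$ time.*

**Proof.** By (4), the numbers $w(S)$ of the kept sets lie in $[L,3U]$. They fall by a factor of more than $1+\eta$ each time. Hence at most $1+\ln(3\beta)/\ln(1+\eta)=O(n\log\beta/\varepsilon)$ sets are kept per stage, which gives the running time.

We prove (2) again, now with $\delta=\varepsilon h^*/n$. Given $T_{k-1}$, the merged list contains a set $S$ satisfying (3), exactly as before. By (3) and (4),

$$w(S)\le L+h_k(X_k)+(k-1)\delta\le L+h^*+\varepsilon h^*\le 3h^*.$$

So $S$ is not removed in (i). The last kept set $T_k$ at or before $S$ has $q(T_k)\le q(S)$ and

$$f(T_k)-f(S)=w(T_k)-w(S)\le\eta\,w(S)\le\delta.$$

This proves (2). At $k=n$ it yields $h(T_n)\le(1+\varepsilon)h^*$. □

### 3.3. Removing the bounds

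Theorem 2 is the guarantee of [6, Theorem 6]. We now show that the bounds need not be supplied and that the logarithm can be dropped.

Taking $Y=\{k\}$ in (A) gives $K_k-K_{k-1}\ge p_k$, and summing over $k$ gives $K\ge P$. Conversely, suppose $K\ge P$. Put $K_0=0$ and $K_k=K-\sum_{i>k}p_i$ for $k\ge1$. Then $K_k-K_{k-1}\ge p_k$ for all $k$, so (A) holds by (1). Thus constants satisfying (A) exist exactly when $K\ge P$.

In this case $h-(K-P)$ is the cost of a vertex cover with edge penalties [2,7]. One pays $p_i$ to put $i$ in the cover, which means $x_i=0$, and one pays $q_ir_j$ for each uncovered pair $i<j$. The known 2-approximation for that problem gives the next lemma, which we prove in full.

**Lemma 1.** *If $K\ge P$, then in $O(n^2)$ time one can find $L\ge0$ and $\mathbf z\in\{0,1\}^n$ with $L\le h^*\le h(\mathbf z)\le2L$.*

**Proof.** Start with $a_i=p_i$. For each pair $i<j$ in turn, put $y_{ij}=\min\{a_i,a_j,q_ir_j\}$ and subtract $y_{ij}$ from both $a_i$ and $a_j$. Let $L=K-P+\sum_{i<j}y_{ij}$. At the end, each $p_i$ equals $a_i\ge0$ plus the amounts subtracted from it. Hence, for every $\mathbf x$,

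$$h(\mathbf x)=K-P+\sum_i a_i(1-x_i)+\sum_{i<j}\Big[y_{ij}(2-x_i-x_j)+q_ir_jx_ix_j\Big].$$

A bracket equals $2y_{ij}$, $y_{ij}$ or $q_ir_j$ according as $x_i+x_j$ is $0$, $1$ or $2$. Each of these is at least $y_{ij}$, so $h^*\ge L$.

Set $z_i=1$ exactly when the final $a_i$ is positive. The first sum then vanishes at $\mathbf z$. If $z_i=z_j=1$, neither $a_i$ nor $a_j$ ever reached zero, so $y_{ij}=q_ir_j$. Every bracket is therefore at most $2y_{ij}$ at $\mathbf z$, and $h(\mathbf z)\le2L$. □

**Theorem 3.** *If $K\ge P$, and in particular under* (A), *an $\varepsilon$-approximate solution for $h$ can be found in $O(n^2/\varepsilon)$ time, with no bounds on $h^*$ given.*

**Proof.** Apply Lemma 1. If $L=0$, then $\mathbf z$ is optimal. Otherwise apply Theorem 2 with $U=2L$, $\beta=2$ and the constants $K_k$ defined above. □

### 3.4. Remarks

1. Theorem 3 covers the cases $h^*=0$ and $h^*\le1/\varepsilon$, which [6] treats by separate exact computations. It also subsumes the bound $O(n^2\log(\varepsilon K)/\varepsilon)$ stated there.

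2. Nonnegativity of $h$ alone cannot replace (A). For positive integers $b_i$ with sum $B$, the standard example
$$\Big(2\sum_i b_ix_i-B\Big)^2=B^2-\sum_i4b_i(B-b_i)x_i+\sum_{i<j}8b_ib_jx_ix_j$$
is nonnegative and has the form $K+f$. Any relative approximation of its minimum decides the NP-complete Partition problem.

3. Before Theorem 2 or 3 is applied to a scheduling problem, $K\ge P$ must be checked for its HP representation. Erel and Ghosh list the weighted earliness–tardiness problem as an application, but also note that it is not a positive HP. By Section 3.3, that representation does not satisfy (A). We make no claim about that application.

## 4. Conclusion

The $O(n^2/\varepsilon)$ FPTAS for HP minimization follows from the recurrence (1) and the invariant (2). When a constant is added and partial costs never decrease, the same invariant gives the second scheme of Erel and Ghosh in a single pass. With the vertex cover bound, the running time is $O(n^2/\varepsilon)$ for every positive HP function, convex or not.
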